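# Von Neumann's Theorem for Two Resolvents with Random Parameters: The Critical Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of alternating resolvents when its parameters are chosen independently from step to step, are bounded above and away from zero, and give step sizes that deviate from a fixed proportion by centred noise of exact order $n^{-p}$. If $p\ge 1/4$, almost every parameter sequence gives strong convergence for all pairs of odd (in particular, linear) maximal monotone operators simultaneously. If $p<1/4$, then for almost every sequence there are two bounded skew-adjoint operators, depending on the sequence, for which strong convergence fails. The second case includes identically distributed parameters with a nonconstant step ratio, although every fixed linear pair then converges strongly with probability one. The same dichotomy holds for Boikanyo's anchored algorithm when its anchoring weights and errors are summable.

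## 1. Introduction

Let $A$ and $B$ be maximal monotone operators in a real Hilbert space $H$. We are concerned with the problem
$$\text{find } x\in F:=A^{-1}(0)\cap B^{-1}(0). \tag{1.1}$$
For normal cones of closed subspaces, the resolvents are orthogonal projections, and von Neumann [1] proved that alternating them gives strong convergence. For convex sets this is false, by Hundal's example [2].

Boikanyo [3] obtained strong convergence for every pair with $F\neq\emptyset$ by using an anchor $u\in H$. After a shift of index in the second line, his algorithm reads
$$\begin{aligned}x_{2n+1}&=\alpha_nu+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}x_{2n}+e_n,\\ x_{2n+2}&=J^B_{\mu_n}\big(\lambda_nu+(1-\lambda_n)x_{2n+1}+e_n'\big),\end{aligned}\tag{1.2}$$
where $J^A_\beta=(\mathrm{Id}+\beta A)^{-1}$, the weights $\alpha_n,\delta_n,\gamma_n,\lambda_n$ lie in $[0,1]$, and $\alpha_n+\delta_n+\gamma_n=1$. He assumes that $\alpha_n+\lambda_n\to0$ and $\sum(\alpha_n+\lambda_n)=\infty$. Of $\gamma_n,\beta_n,\mu_n$ he requires only positive lower bounds. These parameters may therefore be drawn at random, and one draw serves all pairs of operators.

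We ask whether, for linear operators, one random draw still serves all pairs when the anchor is removed. The iteration is then
$$y_{n+1}=T_ny_n,\qquad T_n=J^B_{\mu_n}\big((1-\gamma_n)\mathrm{Id}+\gamma_nJ^A_{\beta_n}\big).\tag{1.3}$$
Throughout the paper we assume that, for a nonrandom constant $M$,
$$M^{-1}\le\gamma_n\le1,\qquad M^{-1}\le\beta_n,\mu_n\le M.\tag{1.4}$$

Earlier results suggest a positive answer. With constant parameters, (1.3) converges strongly for odd operators by the work of Baillon, Bruck and Reich [4, 5]; see also [6]. For a single operator, variable parameters are harmless. This was shown by Brézis and Lions [7] for the step sizes of an odd operator, and by Bauschke and Gao [8] and Bartz, Bauschke and Gao [9] for relaxations of a linear map. Products of three orthogonal projections can diverge when the order is constructed together with the subspaces [10, 11]. However, Melo, da Cruz Neto and de Brito [12] showed that almost every order gives strong convergence for all choices of the subspaces.

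For resolvents the answer is negative, and we determine how much randomness can be tolerated. If $\gamma_n\beta_n-c\mu_n$ is independent centred noise of exact order $n^{-p}$, then a typical draw serves all linear pairs if and only if $p\ge1/4$ (Theorem 3.1). In particular, the theorem of [12] fails for almost every order once projections are replaced by linear averaged maps. We know of no earlier counterexample for a prescribed typical sequence.

## 2. Preliminary Results

An operator is *linear* if its graph is a linear subspace, and *odd* if its graph is symmetric about the origin. An odd maximal monotone operator has $0$ as a zero. Bounded skew-adjoint operators are linear and maximal monotone.

**Notation.** Given $c>0$, put
$$a_n=\gamma_n\beta_n,\qquad d_n=a_n-c\mu_n,\qquad t_n=\sum_{j<n}\mu_j.$$
On the $n$th *step* $[t_n,t_{n+1})$ let $\rho(t)=a_n/\mu_n$ and $\eta(t)=\rho(t)-c$. The integral of $\eta$ over this step is $d_n$. We write $S_k=[2^k,2^{k+1})$ and denote weak convergence by $\rightharpoonup$. Constants $C$ may change from line to line. They may depend on the fixed data and the norm of the starting point, but not on indices, times or time shifts.

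The first lemma adapts the classical device for odd maps, which is to compare an orbit with its own translates (see [4]).

**Lemma 2.1.** *Let $A,B$ be odd maximal monotone operators, and let $(y_n)$ satisfy (1.3) from some index on. Then $\|y_n\|$ is nonincreasing and $y_n\rightharpoonup y_\infty\in F$.*

*Let $y(t)$ be the piecewise affine function with $y(t_n)=y_n$, and put $G_\tau(t)=\langle y(t),y(t+\tau)\rangle$ for $\tau\ge0$. There are an $H$-valued function $P$ and a nonnegative $D\in L^2$ such that $\|P\|+\|y'\|\le CD$ and, with $E_\tau(t)=D(t)^2+D(t+\tau)^2$,*
$$G_\tau'(t)=\eta(t)\langle y(t),P(t+\tau)\rangle+\eta(t+\tau)\langle y(t+\tau),P(t)\rangle+O(E_\tau(t))\quad\text{a.e.}\tag{2.1}$$
*Moreover, if the integrals of $\eta(\cdot+\tau)-\eta$ over all subintervals of $I=[s,s']$ have modulus at most $w$, then*
$$|G_\tau(s')-G_\tau(s)|\le C(1+w)\int_IE_\tau+\frac{Cw}{|I|}\int_ID.\tag{2.2}$$

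*Proof.* Put $p_n=J^A_{\beta_n}y_n$ and $P_n=(y_n-p_n)/\beta_n\in Ap_n$. Then $y_{n+1}=y_n-a_nP_n-\mu_nQ_n$ with $Q_n\in By_{n+1}$, and
$$\begin{aligned}D_n^2:=\|y_n\|^2-\|y_{n+1}\|^2={}&2a_n\langle P_n,p_n\rangle+a_n(2\beta_n-a_n)\|P_n\|^2\\&+2\mu_n\langle Q_n,y_{n+1}\rangle+\mu_n^2\|Q_n\|^2.\end{aligned}$$
All four terms are nonnegative, and $\sum D_n^2<\infty$. Hence $P_n,Q_n\to0$, and demiclosedness of the graphs puts every weak cluster point in $F$. The distance to each point of $F$ is nonincreasing, so Opial's lemma gives weak convergence.

Let $P=P_n$ and $Q=Q_n$ on the $n$th step, so that $y'=-\rho P-Q$. Let $D(t)$ be the largest $D_n$ among the steps meeting $[t,t+1]$. By (1.4), $D\in L^2$. Oddness gives $\langle P_m\pm P_n,p_m\pm p_n\rangle\ge0$, whence
$$|\langle P_m,p_n\rangle+\langle P_n,p_m\rangle|\le C(D_m^2+D_n^2).$$
On the $n$th step, $y(t)$ is within $CD_n$ of both $p_n$ and $y_{n+1}$. Thus, for $t'\in[t,t+1]$,
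$$\langle P(t'),y(t+\tau)\rangle+\langle P(t+\tau),y(t')\rangle=O(E_\tau(t)),\tag{2.3}$$
and the same holds for $Q$. Differentiating $G_\tau$ now gives
$$G_\tau'(t)=\big(\eta(t+\tau)-\eta(t)\big)\langle P(t),y(t+\tau)\rangle+O(E_\tau(t)).\tag{2.4}$$
Another application of (2.3) yields (2.1).

Subtracting (2.3) at $t$ from (2.3) at $t'$ shows that $\langle P(t')-P(t),y(t+\tau)\rangle=O(E_\tau(t))$. Consequently the function
$$W(t)=\int_t^{t+1}\langle P(t'),y(t+\tau)\rangle\,dt'$$
can replace the inner product in (2.4), and it satisfies $|W|\le CD$ and $|W'|\le CE_\tau$. Integration by parts bounds $|\int_I(\eta(\cdot+\tau)-\eta)W|$ by $w(\inf_I|W|+2\int_I|W'|)$. This proves (2.2). ∎

For the next lemma, cut $S_k$ into $\lceil k2^{k/2}\rceil$ consecutive half-open cells $I_{k,j}$ of equal length $m_k\asymp2^{k/2}/k$, and put
$$X_{k,j}=\sum_{n:\,t_n\in I_{k,j}}d_n.$$

**Lemma 2.2.** *Let $\mathcal F_n$ be generated by the parameters of index less than $n$. Suppose that $\mathbb E(d_n\mid\mathcal F_n)=0$ and $|d_n|\le K(n+1)^{-1/4}$ for a constant $K$. Almost surely, for all large $k$:*

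(a) *$|\int_I\eta|\le Ck^{1/2}2^{-k/4}(1+|I|)^{1/2}$ for every interval $I\subset[2^k,2^{k+2}]$;*

(b) *$|\sum_jX_{k,j}X_{k,j+h}|\le C\sqrt N$ for every $h\ge1$ and every range of $N$ consecutive values of $j$ for which the terms are defined.*

*Proof.* The relevant indices satisfy $n\asymp2^k$, so $|d_n|\le\sigma:=C2^{-k/4}$. We use the Azuma–Hoeffding inequality in the following form: if $\zeta_n$ is $\mathcal F_n$-measurable and $\sum\zeta_n^2\le V$ for a constant $V$, then
$$\mathbb P\Big(\Big|\sum\zeta_nd_n\Big|\ge x\Big)\le2\exp\big(-x^2/(2\sigma^2V)\big).$$
Apply it to each of the $O(4^k)$ intervals of relevant indices and use the Borel–Cantelli lemma. Incomplete steps contribute $O(\sigma)$, so (a) follows with a nonrandom $C$. In particular, $|X_{k,j}|\le C_1$ for all large $k$, with $C_1$ nonrandom.

The sum in (b) is $\sum\zeta_nd_n$, where $\zeta_n=X_{k,j}$ if $t_n\in I_{k,j+h}$ for a $j$ in the range, and $\zeta_n=0$ otherwise. Since $h\ge1$, this coefficient is $\mathcal F_n$-measurable. Truncate it at $\pm C_1$, which almost surely changes nothing for large $k$. Then $\sigma^2\sum\zeta_n^2\le C\sigma^2Nm_k\le CN/k$. For a large constant $C_2$, the truncated sum exceeds $C_2\sqrt N$ in modulus with probability at most $2^{-4k}$. There are $O(2^{3k})$ sums, so Borel–Cantelli applies again. ∎

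**Lemma 2.3.** *Let $U_n$ be invertible linear operators with $\|U_n\|\le1$. Suppose that unit vectors $\psi_n$, defined for large $n$, satisfy $\sum\|U_n\psi_n-\psi_{n+1}\|<\infty$. Then $\{x:U_n\cdots U_0x\to0\}$ is a proper closed subspace.*

*Proof.* It is a closed subspace because the products are uniformly bounded. Choose $N$ so that the tail of the series from $N$ on is less than $1/2$, and choose $x$ with $U_{N-1}\cdots U_0x=\psi_N$. From then on, the orbit of $x$ stays within $1/2$ of $(\psi_n)$. ∎

## 3. Main Results

We first treat the exact iteration.

**Theorem 3.1.** *Let the triples $(\gamma_n,\beta_n,\mu_n)$ be independent and satisfy (1.4). Suppose that, for constants $c,K>0$ and $p\ge0$, the variables $d_n=\gamma_n\beta_n-c\mu_n$ satisfy*
$$\mathbb Ed_n=0,\qquad|d_n|\le K(n+1)^{-p},\qquad\mathbb Ed_n^2\ge K^{-1}(n+1)^{-2p}.$$

(i) *If $p\ge1/4$, then almost every parameter sequence has the following property. For all odd maximal monotone $A,B$ in any Hilbert space and all $y_0$, the sequence (1.3) converges strongly to a point of $F$. For linear $A,B$, the limit is the point of $F$ nearest to $y_0$.*

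(ii) *If $p<1/4$, then for almost every parameter sequence there are bounded skew-adjoint $A,B$ on a separable Hilbert space, with $F=\{0\}$, such that (1.3) converges weakly but not strongly for every $y_0$ outside a proper closed subspace.*

The proof rests on two propositions. The first is deterministic and gives a counterexample for any sufficiently irregular sequence.

Given positive integers $L_k\le2^{k-2}$, put $N_k=\lfloor2^{k-2}/L_k\rfloor$. Take $2N_k$ consecutive blocks of $L_k$ indices, starting at the index $5\cdot2^{k-2}$. Let $R_{k,j}$ be the ratio $\sum a_n/\sum\mu_n$ over the $j$th block, and put
$$V_k=\sum_{j=1}^{N_k}|R_{k,2j-1}-R_{k,2j}|.$$
Given $\theta\in(1/2,1)$, let $\omega_k$ be the maximum of $|\sum d_n|$ over runs of at most $2^{\theta k}$ consecutive indices in $[2^k,2^{k+1})$.

**Proposition 3.2.** *Assume (1.4). Suppose that $c$, $\theta$ and $L_k$ (for large $k$) can be chosen so that*
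$$\sum_k\frac1{V_k}<\infty,\qquad\frac{N_k\omega_k}{L_kV_k}\to0.\tag{3.1}$$
*Then there are bounded skew-adjoint $A,B$ on a separable Hilbert space, with $\ker B=\{0\}$, and unit vectors $\psi_n$ such that $\sum\|T_n\psi_n-\psi_{n+1}\|<\infty$. For this pair, (1.3) converges strongly only when $y_0$ lies in a proper closed subspace.*

As in the nonlinear examples [2, 13], the orbit will follow a slow curve on the unit sphere. Here the curve is a wave packet translated by $B$, and it keeps its norm because it widens faster than $\sqrt n$. The widening is done by $A$, which is matched to the fluctuations of the given sequence.

*Proof.* Put $s_k=t_{2^k}$ and $\ell_k=2^{\theta k}/(4M)$. Throughout, $k\ge k_0$ with $k_0$ large. In particular, $\ell_k>1$ and $V_k\ge\|\rho\|_\infty$.

*Step 1: functions matched to the parameters.* Let $\Lambda_j$ be the tent function that rises linearly from $0$ to $1$ during the time occupied by block $2j-1$ and returns to $0$ during block $2j$. Then $\int\rho\Lambda_j'=R_{k,2j-1}-R_{k,2j}$.

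A subinterval of $[s_k,s_{k+1})$ of length at most $2\ell_k$ meets at most $2^{\theta k}$ steps, so the integral of $\eta$ over it has modulus at most $3\omega_k$. Since $\int\Lambda_j'=0$, it follows that
$$\Big|\int\rho(s)\Lambda_j'(s+\xi)\,ds-(R_{k,2j-1}-R_{k,2j})\Big|\le\frac{C\omega_k}{L_k}\qquad(|\xi|\le2\ell_k).$$
Set
$$g_k=V_k^{-1}\sum_j\operatorname{sgn}(R_{k,2j-1}-R_{k,2j})\Lambda_j.$$
By (3.1), the integral $\int\rho(s)g_k'(s+\xi)\,ds$ is within $1/4$ of $1$ for $|\xi|\le2\ell_k$. Its partial integrals are uniformly bounded, because an incomplete tent contributes at most $2\|\rho\|_\infty/V_k$.

Let $f_k$ be the convolution of $g_k$ with a standard mollifier supported in $[-\ell_k,\ell_k]$. Since $\ell_k=o(2^k)$,
$$\operatorname{supp}f_k\subset[s_k+2\ell_k,\,s_{k+1}-2\ell_k],\qquad|f_k|\le1/V_k,\qquad|f_k'|\le C/\ell_k.\tag{3.2}$$
Define $\Gamma_k(t,\xi)=\int_{s_k}^t\rho(s)f_k(s+\xi)\,ds$. Convolving the preceding bounds in $\xi$ gives, for $t\in[s_k,s_{k+1}]$ and $|\xi|\le\ell_k$,
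$$|\partial_\xi\Gamma_k|\le C,\qquad|\partial_\xi^2\Gamma_k|\le C/\ell_k,\qquad|\partial_\xi\Gamma_k(s_{k+1},\xi)-1|\le\tfrac14.\tag{3.3}$$

*Step 2: the operators.* Fix $\varphi\in C_c^\infty(-\frac14,\frac14)$ with $\|\varphi\|_2=1$, and put $\varphi_k=\ell_k^{-1/2}\varphi(\cdot/\ell_k)$. Let $H_k$ be the real $L^2$ space in the variables $z_{k_0},\dots,z_k\in\mathbb R$. Embed $H_k$ in $H_{k+1}$ by $\Psi\mapsto\Psi\otimes\varphi_{k+1}$, and let $H$ be the completion of the union.

Let $v$ be the coordinate vector of $z_{k_0}$. For $k>k_0$, let $v_k$ be $v$ minus the coordinate vector of $z_k$. The linear forms $Z_j=z_{k_0}+\dots+z_j$ satisfy
$$Z_j(v)=1,\qquad Z_j(v_k)=1\quad(j<k),\qquad Z_j(v_k)=0\quad(j\ge k).$$
With $\Delta_w\Psi(z)=\frac12\big(\Psi(z+w)-\Psi(z-w)\big)$, define
$$B=\Delta_v,\qquad A=\sum_{k>k_0}A_k,\qquad A_k=f_k(Z_k)\Delta_{v_k}.$$
The operators $B$ and $A_k$ respect the embeddings and so act on $H$. The two factors of $A_k$ commute, so $A_k$ is skew-adjoint, and $\|A_k\|\le1/V_k$. Hence $A$ and $B$ are bounded and skew-adjoint. An element of $\ker B$ is periodic and square integrable in $z_{k_0}$, so it vanishes.

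*Step 3: the curve.* Start with $\Phi_{k_0}=\varphi_{k_0}$. For $k>k_0$ and $t\in[s_k,s_{k+1}]$, put
$$\Theta_k=\Phi_{k-1}\otimes\varphi_k,\qquad\Phi_k(z)=\Theta_k\big(z-\Gamma_k(s_{k+1},Z_k(z))\,v_k\big),$$
$$\Psi_t(z)=\Theta_k\big(z-tv-\Gamma_k(t,Z_k(z)-t)\,v_k\big).$$
The substitutions are translations and volume-preserving shears. All these functions are therefore smooth, compactly supported unit vectors. The two definitions of $\Psi_{s_{k+1}}$ agree in $H$. Direct differentiation gives
$$\partial_t\Psi_t=-\big(\partial_v+\rho(t)f_k(Z_k)\partial_{v_k}\big)\Psi_t.\tag{3.4}$$

By induction, $|Z_k|\le\frac14\sum_{j\le k}\ell_j\le\ell_k$ on the supports of $\Theta_k$ and $\Phi_k$. Thus $|Z_k-t|\le\ell_k$ on the support of $\Psi_t$, and (3.3) applies there.

We claim that, for $t\in[s_k,s_{k+1}]$,
$$A\Psi_t=A_k\Psi_t,\qquad A^2\Psi_t=A_k^2\Psi_t.\tag{3.5}$$
If $j>k$, then $Z_j\le t+\ell_j\le s_j+\ell_j$ on the support of $\Psi_t$, viewed in $H_j$. If $k_0<j<k$, then $Z_j\ge s_{j+1}-\ell_j$ on that support. Indeed, this holds at time $s_{j+1}$. Afterwards the points of the support move with velocity $v+\rho f_i(Z_i)v_i$ for some $i>j$, so $Z_j$ changes at the rate $1+\rho f_i(Z_i)\ge0$.

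In both cases, (3.2) shows that $f_j(Z_j)$ vanishes on the support of $\Psi_t$ and on its translates by $\pm v_k$. This proves (3.5).

*Step 4: the packet widens.* Write $\partial=\partial_v$ and $\partial_k=\partial/\partial z_k$. Let $\Gamma',\Gamma''$ be the $\xi$-derivatives of $\Gamma_k$ at $(s_{k+1},Z_k)$. With the derivatives of $\Theta_k$ evaluated at the sheared point,
$$\partial\Phi_k=(1-\Gamma')\partial\Theta_k+\Gamma'\partial_k\Theta_k,$$
$$\partial^2\Phi_k=(1-\Gamma')^2\partial^2\Theta_k+2\Gamma'(1-\Gamma')\partial\partial_k\Theta_k+\Gamma'^2\partial_k^2\Theta_k+\Gamma''(\partial_k-\partial)\Theta_k.$$
Put $\kappa_k=\ell_k\|\partial\Phi_k\|$ and $\kappa_k'=\ell_k^2\|\partial^2\Phi_k\|$. From (3.3) and $\ell_k\le2\ell_{k-1}$ we get
$$\kappa_k\le\tfrac12\kappa_{k-1}+C,\qquad\kappa_k'\le\tfrac14\kappa_{k-1}'+C(1+\kappa_{k-1}).$$
Both sequences are bounded. Hence every derivative of $\Theta_k$ of order $i\in\{1,2\}$ in the directions $v,v_k$ has norm $O(\ell_k^{-i})$. By the chain rule and (3.3), the same holds for $\Psi_t$ when $t\in[s_k,s_{k+1}]$.

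*Step 5: comparison with the algorithm.* Let $\psi_n=\Psi_{t_n}$, where $2^k\le n<2^{k+1}$. Within a step, $\rho$ is constant, so (3.2), (3.4) and Step 4 give $\|\partial_t^2\Psi_t\|\le C\ell_k^{-2}$. We also have
$$\|\Delta_w\Psi\|\le\|\partial_w\Psi\|,\qquad\|\Delta_w\Psi-\partial_w\Psi\|\le\|\partial_w^2\Psi\|.$$
Together with (3.5), these estimates yield
$$\psi_{n+1}=\psi_n-a_nA\psi_n-\mu_nB\psi_n+O(\ell_k^{-2}),$$
$$\|A^2\psi_n\|+\|BA\psi_n\|+\|B^2\psi_n\|\le C\ell_k^{-2}.$$
The identities $J^A_\beta=\mathrm{Id}-\beta J^A_\beta A=\mathrm{Id}-\beta A+\beta^2J^A_\beta A^2$, and their analogues for $B$, show that $T_n\psi_n$ has the same expansion as $\psi_{n+1}$. Since $\theta>1/2$,
$$\sum_n\|T_n\psi_n-\psi_{n+1}\|\le C\sum_k2^k\ell_k^{-2}<\infty.$$
Finally, $T_n=J^B_{\mu_n}(\mathrm{Id}+(1-\gamma_n)\beta_nA)J^A_{\beta_n}$ is invertible, and every orbit converges weakly to $0$ by Lemma 2.1. Lemma 2.3 completes the proof. ∎

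**Proposition 3.3.** *Assume (1.4). Suppose that either the partial sums of $(d_n)$ are bounded, or $d_n=O(n^{-1/4})$ and conclusions (a) and (b) of Lemma 2.2 hold for all large $k$. Then, for all odd maximal monotone $A,B$, every orbit of (1.3), started at any index, converges strongly to a point of $F$.*

*Proof.* Use the notation of Lemma 2.1 and let $r=\lim\|y_n\|$. Since $y'\in L^2$, we have $G_\tau(t)\to r^2$ as $t\to\infty$ for each $\tau$. It suffices to prove that, for all large $b=2^{k_0}$,
$$|r^2-\langle y(b),y_\infty\rangle|\le C\varepsilon(b),\qquad\varepsilon(b):=\int_b^\infty D^2,\tag{3.6}$$
with $C$ independent of $b$. Letting $b\to\infty$ then gives $r=\|y_\infty\|$, and hence strong convergence.

If the partial sums of $(d_n)$ are bounded, apply (2.2) on $[b,s']$ with $w=O(1)$. Letting $s'\to\infty$ and then $\tau\to\infty$ gives (3.6).

Now consider the second hypothesis. Put $c_k=\int_{2^k}^{2^{k+2}}D^2$, so that $\sum c_k<\infty$. Suppose that $S_k$ is cut into equal cells of length $m\ge1$, and let $1\le\tau\le2^{k+1}$. By (a), (2.2) and the Cauchy–Schwarz inequality,
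$$\sum_{\text{cells }[s,s')}|G_\tau(s')-G_\tau(s)|\le C(1+w)c_k+Cw\,m^{-1}2^{k/2}c_k^{1/2},\tag{3.7}$$
where $w=k^{1/2}2^{-k/4}\min\{m,\tau\}^{1/2}$. The minimum is justified by the identity $\int_s^{s'}(\eta(\cdot+\tau)-\eta)=\int_{s'}^{s'+\tau}\eta-\int_s^{s+\tau}\eta$.

*Step 1: no orbit correlates strongly with the noise.* We show that, for large $k$ and every interval $I\subset S_k$,
$$\Big\|\int_I\eta y\Big\|\le C\int_ID+Ck^2\big(1+2^{-k/2}|I|\big)^{3/4}.\tag{3.8}$$
Use the cells $I_{k,j}$ of Lemma 2.2. Write $\sigma_j$ for their left endpoints and $X_j=X_{k,j}$. Suppose that $I$ contains $N$ complete cells. Then $N\le Ck2^{-k/2}|I|\le Ck2^{k/2}$.

By (a), the integral of $\eta$ over any subinterval of a cell is $O(1)$. Over a whole cell it equals $X_j+O(2^{-k/4})$. Integration by parts on each cell gives
$$\int_I\eta y=\sum_jX_jy(\sigma_j)+O\Big(1+N2^{-k/4}+\int_ID\Big),$$
and $N2^{-k/4}\le Ck^{1/4}N^{3/4}$. As in Weyl's differencing method, expand
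$$\Big\|\sum_jX_jy(\sigma_j)\Big\|^2=O(N)+2\sum_{h=1}^{N-1}\sum_jX_jX_{j+h}G_{hm_k}(\sigma_j).$$
By (3.7) with $m=m_k$, the bounded sequence $j\mapsto G_{hm_k}(\sigma_j)$ has total variation $O(k)$. Abel summation and (b) bound each inner sum by $Ck\sqrt N$. Thus $\|\sum X_jy(\sigma_j)\|\le Ck^{1/2}N^{3/4}$, which proves (3.8).

*Step 2: choice of the shifts.* For a large integer $i$, put
$$U=2^i,\qquad q=\lceil i^{1/10}\rceil,\qquad k_\pm=2i\pm q.$$
As $i$ runs through $[n,2n]$, each $k$ belongs to $O(n^{1/10})$ of the ranges $[k_-,k_+)$. Since $\sum c_k<\infty$, infinitely many $i$ satisfy
$$\sum_{k_-\le k<k_+}c_k\le i^{-4/5}.\tag{3.9}$$
Let $i\to\infty$ through these values, with $b$ fixed. For $\tau\in[U,2U]$ we estimate the change of $G_\tau$ over three ranges of time.

*Step 3: late times.* For $k\ge k_+$, take $S_k$ as a single cell. Then $w\le Ck^{1/2}2^{-(k-2i)/4}\le1$ for large $i$. By (3.7),
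$$|r^2-G_\tau(2^{k_+})|\le C\sum_{k\ge k_+}(c_k+2^{-k/2})\to0.$$

*Step 4: intermediate times.* For $k_-\le k<k_+$, take $m\asymp k^{1/2}2^{k/2}$, so that $w\le Ck^{3/4}$. By (3.7), (3.9) and the Cauchy–Schwarz inequality,
$$|G_\tau(2^{k_+})-G_\tau(2^{k_-})|\le Ci^{3/4-4/5}+Ci^{1/4}\big(q\,i^{-4/5}\big)^{1/2}\to0.$$

*Step 5: early times.* Integrate (2.1) over $[b,2^{k_-}]$ and average over $\tau$. Fubini's theorem gives
$$\Big|\frac1U\int_U^{2U}\big(G_\tau(2^{k_-})-G_\tau(b)\big)\,d\tau\Big|\le C\varepsilon(b)+\frac CU\sum_\pm\int_b^{2^{k_-+1}}D(s)\Big\|\int_{I_\pm(s)}\eta y\Big\|\,ds,$$
where
$$I_+(s)=[s+U,s+2U],\qquad I_-(s)=[s-2U,s-U]\cap[b,2^{k_-}].$$
Split these intervals at the powers of two and apply (3.8). By the Cauchy–Schwarz inequality, the terms $\int_ID$ contribute at most $C\varepsilon(b)$.

For $s\le4U$, the remaining terms of (3.8) add up to at most $Ci^2U^{3/8}$. Since $\int_b^{4U}D\le CU^{1/2}$, their contribution is at most $Ci^2U^{-1/8}$.

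For $s\in S_k$ with $i+2\le k\le k_-$, the intervals $I_\pm(s)$ lie in $[2^{k-1},2^{k+2}]$, so the remaining terms add up to at most $Ci^2(2^{-k/2}U)^{3/4}$. Since $\int_{S_k}D\le C2^{k/2}$, their total contribution is at most
$$Ci^2\sum_{k\le k_-}\big(2^{k/2}/U\big)^{1/4}\le Ci^22^{-q/8}\to0.$$

Combining the three ranges, we obtain
$$\Big|r^2-\frac1U\int_U^{2U}G_\tau(b)\,d\tau\Big|\le C\varepsilon(b)+o(1).$$
Since $G_\tau(b)\to\langle y(b),y_\infty\rangle$ as $\tau\to\infty$, this proves (3.6). ∎

*Proof of Theorem 3.1.* If $p\ge1/4$, Lemma 2.2 applies. Its conclusions concern only the parameters, so Proposition 3.3 gives convergence for all odd pairs on a single event of probability one. For a linear pair, each $T_n$ is a linear contraction fixing $F$ pointwise, so it preserves $F^\perp$. This identifies the limit and proves (i).

If $p<1/4$, choose
$$\tfrac12<\theta<\theta'<\tfrac23(1-p),\qquad L_k=\lfloor2^{\theta'k}\rfloor.$$
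Hoeffding's inequality and Borel–Cantelli give, almost surely, $\omega_k\le Ck^{1/2}2^{(\theta/2-p)k}$ for large $k$.

Let $Y_j$ be the sum of $d_n$ over block $j$, so that $R_{k,j}-c=Y_j/\sum\mu_n$. Its standard deviation is at least $C^{-1}2^{-pk}L_k^{1/2}$. By the Berry–Esseen theorem, the distribution function of the standardized $Y_j$ is within $O(L_k^{-1/2})$ of the normal one. Hence, for large $k$, the following event has probability at least $1/20$: $Y_{2j-1}$ exceeds its standard deviation and $Y_{2j}\le0$. On this event,
$$R_{k,2j-1}-R_{k,2j}\ge C^{-1}2^{-pk}L_k^{-1/2}.$$
These $N_k\asymp2^{(1-\theta')k}$ events are independent. By Hoeffding's inequality and Borel–Cantelli, almost surely at least $N_k/40$ of them occur for all large $k$. Therefore
$$V_k\ge C^{-1}2^{(1-p-3\theta'/2)k},\qquad\frac{N_k\omega_k}{L_kV_k}\le Ck^{1/2}2^{(\theta-\theta')k/2}.$$
Thus (3.1) holds, and Proposition 3.2 proves (ii). ∎

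We now return to the anchored, inexact algorithm.

**Theorem 3.4.** *Let $\gamma_n,\beta_n,\mu_n$ be as in Theorem 3.1. Almost surely, the following holds for every choice of the other data in (1.2) with $\lambda_n<1$ and*
$$\sum(\alpha_n+\lambda_n+\|e_n\|+\|e_n'\|)<\infty.$$
*If $p\ge1/4$, then $(x_n)$ converges strongly to a point of $F$ for all odd maximal monotone $A,B$. If $p<1/4$, then for the pair constructed above, the starting points that give strong convergence lie in a proper closed affine subspace.*

*Proof.* Since $0\in F$, the sequence $(x_n)$ is bounded, and so $\sum\|x_{2n+2}-T_nx_{2n}\|<\infty$. The exact orbit started from $x_{2N}$ at index $N$ therefore approximates $(x_{2n})_{n\ge N}$ uniformly as $N\to\infty$.

If $p\ge1/4$, these exact orbits converge strongly to points of the closed set $F$, by Proposition 3.3. Hence so does $(x_{2n})$. The first line of (1.2) gives the same limit for $(x_{2n+1})$.

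If $p<1/4$, the same comparison gives $x_{2n}\rightharpoonup0$. The difference of two such sequences with different starting points evolves under the invertible contractions
$$U_n=(1-\lambda_n)J^B_{\mu_n}\big((\delta_n+\gamma_n)\mathrm{Id}+\delta_n\beta_nA\big)J^A_{\beta_n}.$$
Since $\|U_n-T_n\|\le\alpha_n+\lambda_n$, Lemma 2.3 applies with the vectors $\psi_n$ of Proposition 3.2. ∎

Thus, for almost every parameter sequence with $p<1/4$, the divergence assumption in [3, Theorem 3.1] cannot be removed even for bounded linear operators.

The next corollary shows that the order of the quantifiers matters.

**Corollary 3.5.** *Let the triples $(\gamma_n,\beta_n,\mu_n)$ be independent and identically distributed, and satisfy (1.4).*

(i) *For each linear maximal monotone pair and each $y_0$, the sequence (1.3) converges strongly with probability one.*

(ii) *The probability that (1.3) converges strongly for all such pairs and all $y_0$ is one if $\gamma_0\beta_0/\mu_0$ is almost surely constant, and zero otherwise.*

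*Proof.* Part (i) is a routine martingale argument. The mean $\bar T=\mathbb ET_0$ is a linear averaged map with fixed point set $F$. Its powers converge strongly to the projection $\Pi$ onto $F$ [4, 5]. The martingale differences $\zeta_n=y_{n+1}-\bar Ty_n$ satisfy $\mathbb E\|\zeta_n\|^2\le\mathbb E\|y_{n+1}-y_n\|^2$, which is summable. Moreover,
$$\mathbb E\|y_n-\bar T^{\,n-N}y_N\|^2\le\sum_{j\ge N}\mathbb E\|\zeta_j\|^2.$$
Since $\Pi y_N=\Pi y_0$, it follows that $y_n\to\Pi y_0$ in mean square. The convergence is almost sure because $\|y_n-\Pi y_0\|$ is nonincreasing.

For (ii), take $c=\mathbb Ea_0/\mathbb E\mu_0$. If the ratio is constant, then $d_n=0$ and Proposition 3.3 applies. Otherwise use Theorem 3.1 with $p=0$. ∎

**Corollary 3.6.** *For almost every sequence $(i_n)\in\{1,2\}^{\mathbb N}$ of fair coin tosses, there are linear averaged maps $W_1,W_2$ on a Hilbert space and a vector $x$ such that $W_{i_n}\cdots W_{i_0}x$ does not converge strongly.*

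*Proof.* Apply Theorem 3.1(ii) with $\gamma_n=\mu_n=1$ and $\beta_n=i_n$, and take $W_i=J^B_1J^A_i$. ∎

**Remark 3.7.** The two propositions do not classify all deterministic sequences, but they decide some classical ones. Let $\gamma_n=\mu_n=1$, $\beta_n=2+\epsilon_n$ and $c=2$.

If $(\epsilon_n)$ is the Thue–Morse sequence of signs, its partial sums are bounded. Every odd pair therefore converges strongly.

If $(\epsilon_n)$ is the Rudin–Shapiro sequence [14], its sum over any $N$ consecutive indices is $O(\sqrt N)$. For odd $m$, its sums over successive dyadic blocks of length $2^m$ have moduli $2^{(m+1)/2}$ and $0$ alternately. Take $\theta=0.55$ and $L_k=2^m$, with $m$ odd and $|m-0.6k|\le1$. Then $V_k\asymp2^{k/10}$ and (3.1) holds, so strong convergence fails for some bounded skew-adjoint pair.
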